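\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcB}{\mathcal{B}}
\allowdisplaybreaks

\title{\LARGE \bf Exact Stepsize Bounds for Globally Stable Local Volt/Var Control of Linearized Grids with Heterogeneous Measurement Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies incremental local Volt/Var control under the linearized power flow model with constant loads. Each distributed energy resource (DER) has its own bounded, nonincreasing, Lipschitz equilibrium function and its own stepsize, and it delays or averages its voltage measurements through its own fixed finite window. We prove global exponential stability when every stepsize is below an explicit threshold that depends only on a common loop gain bound $\kappa$ and on the mean age of that DER's own measurements, rounded up to an integer. The threshold is the one the DER would face if it were alone, with a linear curve and a pure delay, so it cannot be raised for any DER without further information on the network, curves or windows. Without delays it equals $\min\{1,2/(1+\kappa)\}$, the bound under which Cavraro, Yuan, Singh and Cort\'es proved local stability. The proof combines one frequency-domain multiplier for the grid with a fractional-order Zames--Falb multiplier for each DER.
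\end{abstract}

\section{Introduction}

Inverters in a distribution network can regulate voltages by adjusting their reactive power in response to local measurements. Data-driven designs learn for each DER a curve, called an \emph{equilibrium function}, and then move the reactive power toward that curve in small steps. The learned curves are nonlinear and can be steep. Moreover, devices on the same feeder filter and delay their measurements in different ways. This paper determines how large the step of each DER can be.

\emph{Literature Review:} Let $\bX$ be the sensitivity of the DER voltages to their reactive powers, and let $M$ bound the slopes of the curves. For differentiable curves, a common stepsize $\epsilon<1$, and no delays, Cavraro, Yuan, Singh and Cort\'es \cite[Prop.~1]{CYSC} prove \emph{local} asymptotic stability when $\epsilon<2/(1+\|\bX\|M)$. The journal version \cite[Prop.~IV.2]{YCSC} gives global stability for Lipschitz curves when $\epsilon<2/(1+\|\bX\|M)^2$. The condition in \cite[Thm.~III.3]{YFSC}, which also covers nonlocal monotone maps, is $\epsilon<2/(1+\|\bX\|^2M^2)$. These stepsize conditions do not account for delays. Related local rules are analyzed in \cite{Zhou}. Asynchronous updates and communication delays are treated for other algorithms in \cite{Liu,Magnusson}, and \cite{Krahmer} studies inverter models with averaging and dead time.

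Exact delay thresholds are classical for a scalar \emph{linear} recursion \cite{LevinMay,Kuruklis}. For scalar linear differential equations, Bernard and Crauste \cite{BC} show that a pure delay is the least stable delay distribution with a given mean. In congestion control, Johari and Tan \cite{JT} conjectured that a network is locally stable if each user obeys the scalar bound for its own delay. Results of this type were proved for linearized dynamics in \cite{Massoulie,Vinnicombe,TianYang}, and \cite{YDS} gives a sufficient condition for global stability. The passage from linear to slope-restricted feedback is not automatic: it fails in discrete time already for second-order plants \cite{Heath}.

\emph{Statement of Contributions:} We work with the linearized grid model, constant loads, and time-invariant measurement windows. Proposition~\ref{prop:main} shows that the closed loop is globally exponentially stable if
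\[
0<\epsilon_n<\epsilon^\star(\kappa,d_n)\quad\text{for every DER } n .
\]
Here $\kappa$ is a common bound on the loop gain, for instance $\|\bX\|M$, the integer $d_n$ bounds the mean age of the measurements of DER $n$, and $\epsilon^\star$ is the scalar linear threshold, capped at one. In particular:
\begin{itemize}
\item Without delays, the range of stepsizes that \cite{CYSC} certifies locally is globally exponentially stabilizing, with no differentiability and with unequal stepsizes.
\item With delays, no DER has to slow down because of the delay or the stepsize of another.
\item The threshold is exact for each DER in the worst case over networks, curves and windows. It is exact on every given network, in the worst case over curves, when the pure delays and the stepsizes are equal (Proposition~\ref{prop:sharp}).
\end{itemize}
To our knowledge, an exact per-agent delay condition of this kind was previously available only for linearized dynamics. We use Zames--Falb multipliers \cite{ZF,WB} within the method of integral quadratic constraints \cite{MR}. The idea of one separating multiplier shared by all agents comes from linear theory \cite{Vinnicombe,JK}. Our contribution is a construction of these multipliers that loses nothing at any delay.

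Section~\ref{sec:model} recalls the grid model, and Section~\ref{sec:overview} presents the control rule and the threshold. Section~\ref{sec:mult} builds the multipliers, Section~\ref{sec:stab} proves the main results, and Section~\ref{sec:conc} concludes. The Appendix contains the underlying trigonometric estimates.

\emph{Notation:} Vectors and matrices are in boldface, $j$ is the imaginary unit, a bar denotes complex conjugation, and $^*$ denotes the conjugate transpose. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_2$ for the $\ell^2$ norm of a sequence. The transform of a sequence $y$ is $\tilde y=\sum_t y(t)z^{-t}$. On the unit circle we set $z=e^{2jx}$, $x\in[0,\pi/2]$. For real sequences,
$\sum_t y(t)w(t)=\frac2\pi\int_0^{\pi/2}\Re\{\tilde y\,\overline{\tilde w}\}\,dx$.

\section{Power Distribution Grid Model}\label{sec:model}

We adopt the model of \cite{CYSC}. Let $\mcC$ be the set of buses with a DER, and let $\bq$ and $\bv$ collect their reactive injections and voltage magnitudes. With all other injections held fixed, the linearized power flow equations give
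\begin{equation}\label{eq:grid}
\bv=\bX\bq+\hat\bv ,
\end{equation}
where $\bX$ is symmetric positive definite and $\hat\bv$ is constant. The network may be radial or meshed. The injection $q_n$ must lie in a compact interval $\mcB_n$ with nonempty interior. Each equilibrium function $\phi_n:\mathbb R\to\mathbb R$ is assumed to be
\begin{itemize}
\item[C1)] Lipschitz with constant $M_n>0$;
\item[C2)] nonincreasing;
\item[C3)] valued in $\mcB_n$.
\end{itemize}
These conditions include the neural networks of \cite{CYSC,YCSC} and saturated droop curves with deadbands. Set
\[
\bM=\operatorname{diag}(M_n),\qquad \bS=\bM^{1/2}\bX\bM^{1/2}.
\]
We call $\|\bS\|$ the \emph{loop gain}. It satisfies $\|\bS\|\le\|\bX\|\max_nM_n$.

\section{Overview of the Control Rule and Its Threshold}\label{sec:overview}

DER $n$ has a stepsize $\epsilon_n\in(0,1)$ and a \emph{window}, that is, weights $h_{n,0},\dots,h_{n,D}\ge0$ with sum one. It applies
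\begin{equation}\label{eq:rule}
q_n(t+1)=(1-\epsilon_n)q_n(t)+\epsilon_n\phi_n\Big(\sum_{i=0}^Dh_{n,i}v_n(t-i)\Big).
\end{equation}
The initial data are $q_n(t)\in\mcB_n$ for $-D\le t\le0$, and \eqref{eq:grid} holds at all times. The \emph{mean age} of the window is $\sum_i i\,h_{n,i}$. A \emph{pure delay} $d$ is the window with $h_{n,d}=1$. The rule of \cite{CYSC} is the case $D=0$, $\epsilon_n=\epsilon$. Windows and stepsizes do not affect the equilibria, which are the solutions of \eqref{eq:grid} with $q_n=\phi_n(v_n)$ for all $n$.

For $\kappa>1$, let
\[
c=1/\kappa,\qquad \beta(x)=\arccos(c\cos x).
\]
For an integer $d\ge0$, let $x_d$ be the solution in $(0,\pi/2]$ of
\begin{equation}\label{eq:xd}
(2d+1)x+\beta(x)=\pi .
\end{equation}
It exists and is unique because the left side increases from $\beta(0)<\pi$ to $(d+1)\pi$. Define
\begin{equation}\label{eq:thr}
T_d=\sqrt{1+\frac{\kappa^2-1}{\sin^2x_d}},\qquad
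\epsilon^\star(\kappa,d)=\frac{2}{1+T_d}.
\end{equation}
For $\kappa\le1$, set $\epsilon^\star(\kappa,d)=1$. Since $x_d\ge\pi/(4d+2)$, the threshold is continuous in $\kappa$, including at $\kappa=1$. We will use the identities
\begin{align}
\cos x_d+jT_d\sin x_d&=\kappa e^{j\beta(x_d)},\label{eq:polar}\\
\frac{z-1+\epsilon}{\epsilon}&=e^{jx}\Big(\cos x+j\big(\tfrac2\epsilon-1\big)\sin x\Big).\label{eq:lag}
\end{align}
Together with \eqref{eq:xd}, they show that for $\kappa>1$ and $\epsilon=\epsilon^\star(\kappa,d)$,
\begin{equation}\label{eq:char}
z-1+\epsilon+\epsilon\kappa z^{-d}=0\quad\text{at } z=e^{2jx_d}.
\end{equation}
Thus $\epsilon^\star$ is the stability boundary of one linear loop, as in \cite{Kuruklis}. For $\kappa>1$, one finds from \eqref{eq:char}
\begin{gather*}
\epsilon^\star(\kappa,0)=\frac2{1+\kappa},\qquad \epsilon^\star(\kappa,1)=\frac1\kappa,\\
\epsilon^\star(\kappa,2)=\frac{2}{\kappa+\sqrt{5\kappa^2-4\kappa}} .
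\end{gather*}
Also, $\kappa\,\epsilon^\star(\kappa,d)\to2\sin\frac{\pi}{4d+2}$ as $\kappa\to\infty$.

\begin{remark}\longthmtitle{On the need for a shared multiplier}
With $D=0$ and equal stepsizes, \eqref{eq:rule} is a preconditioned gradient method in the voltages, and standard convex analysis applies. With unequal delays and stepsizes, the DER dynamics no longer commute with $\bS$. Each DER is then marginally stable at its own frequency $2x_{d_n}$, and an exact certificate for the grid has to be tight at all these frequencies at once. \hfill$\bullet$
\end{remark}

\section{Multipliers for the Equilibrium Functions}\label{sec:mult}

Call $W(z)=\sum_{k\in\mathbb Z}g_kz^k$ \emph{admissible} if its coefficients are real and absolutely summable, $g_k\le0$ for $k\ne0$, and $W(1)\ge0$. The first lemma is the classical inequality of \cite{ZF,WB}. We include its short proof.

\begin{lemma}\longthmtitle{Zames--Falb inequality}\label{lem:zf}
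Let $f$ be nondecreasing and $1$-Lipschitz with $f(0)=0$. Let $y$ be a finitely supported real sequence and $w(t)=f(y(t))$. If $W$ is admissible, then
\[
\int_0^{\pi/2}\Re\{W\tilde w\,\overline{(\tilde y-\tilde w)}\}\,dx\ge0 .
\]
\end{lemma}
\begin{proof}
The function $F(p)=\int_0^pf$ is convex with a $1$-Lipschitz derivative, so
\[
F(p')\ge F(p)+f(p)(p'-p)+\tfrac12(f(p')-f(p))^2 .
\]
With $G=F-f^2/2$ and $u=y-w$, this gives
\[
G(y(t))-G(y(t+k))\ge w(t+k)\big(u(t)-u(t+k)\big).
\]
Summing over $t$ yields $\sum_tu(t)(w(t)-w(t+k))\ge0$. Multiply by $-g_k$, sum over $k\ne0$, and add $W(1)\sum_tu(t)w(t)\ge0$. Parseval's identity gives the claim.
\end{proof}

The next family is inspired by the Wiener--Hopf factorization of L\'evy exponents into causal and anticausal factors \cite{Vigon}. The parameter $b$ changes its phase on the unit circle but not its modulus.

\begin{lemma}\longthmtitle{A parameterized family of admissible multipliers}\label{lem:family}
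For $0\le b<a<1$ and $0<\gamma<1$, the function
\[
G(z)=\frac{z-1}{z-a}\,(1-z)^\gamma\,\frac{(1-b/z)^{\gamma/2}}{(1-bz)^{\gamma/2}},
\]
with principal branches, is admissible.
\end{lemma}
\begin{proof}
The function is analytic off $[0,b]\cup\{a\}\cup[1,\infty)$, is continuous on the unit circle, and satisfies $G(\bar z)=\overline{G(z)}$. Its coefficients $g_k=\frac1{2\pi j}\oint G(z)z^{-k-1}dz$ are therefore real. It is $O(|z|^{-\gamma/2})$ at $0$ and $O(|z|^\gamma)$ at infinity, and its singularity at $1/b$, if $b>0$, is integrable.

For $k\le-1$, contracting the contour gives
\[
g_k=a^{-k-1}\operatorname{Res}_aG-\frac1\pi\int_0^b\Im G(t+j0)\,t^{-k-1}dt .
\]
The residue is negative, and $\arg G(t+j0)=\pi\gamma/2$ on $(0,b)$. Hence $g_k\le0$. For $k\ge1$, expanding the contour gives
\[
g_k=\frac1\pi\int_1^\infty\Im G(t+j0)\,t^{-k-1}dt .
\]
Here the argument is $-\pi\gamma$ when $bt<1$ and $-\pi\gamma/2$ when $bt>1$, so again $g_k\le0$. Finally, the Fej\'er means at $z=1$ converge to $G(1)=0$. Monotone convergence then gives $\sum_{k\ne0}|g_k|=g_0<\infty$.
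\end{proof}

We now define the phase of the grid multiplier. For $\kappa>1$ and $0<x<\pi/2$, let
\begin{equation}\label{eq:theta}
\begin{aligned}
P(x)&=c^2\tan\beta(x)+(\pi-\beta(x))\frac{\tan x}{x},\\
\theta(x)&=\arctan\frac{1-c^2}{P(x)} .
\end{aligned}
\end{equation}
Extend $\theta$ continuously to $[0,\pi/2]$, so that $\theta(\pi/2)=0$, and put
\[
\theta_0=\theta(0),\qquad \gamma=1-2\theta_0/\pi\in(0,1).
\]
These objects depend on $\kappa$ only. For $B\ge1$, define on $[0,\pi/2]$
\begin{equation}\label{eq:psi}
\eta(x)=\arctan(B\tan x),\qquad \psi(x)=\theta_0+\gamma\eta(x).
\end{equation}
The following estimate is the core of the paper. It is proved in the Appendix.

\begin{lemma}\longthmtitle{One phase serves every delay}\label{lem:phase}
Let $\kappa>1$ and let $d\ge0$ be an integer. There is $B\in[1,T_d]$ such that, for all $x\in[0,\pi/2]$, we have $\psi\ge\theta$ and
\begin{equation}\label{eq:phase}
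\kappa\sin^2\big(\min\{\alpha,\tfrac\pi2\}\big)\le K\cos\theta,
\end{equation}
where
\begin{align*}
\alpha&=\tfrac12\big(\psi-\theta+(2d+1)x\big),\\
K&=\cos\psi\cos x+T_d\sin\psi\sin x .
\end{align*}
\end{lemma}

Write $H_n=\epsilon_n/(z-1+\epsilon_n)$ and $\tilde h_n=\sum_ih_{n,i}z^{-i}$. At each frequency, and for complex $V$ and $W$, consider the Hermitian form on $\mathbb C^2$
\begin{multline}\label{eq:Pi}
\Pi_n[V,W](s,w)=\Re V\,|s|^2+\kappa\,\Re\{VH_nw\bar s\}\\
-\kappa\,\Re\{Ww\,\overline{(\tilde h_ns-w)}\}.
\end{multline}

\begin{lemma}\longthmtitle{Compatible multipliers for the grid and the DERs}\label{lem:joint}
Let $\kappa>1$. Suppose that for each $n\in\mcC$ the mean age is at most an integer $d_n$ and $0<\epsilon_n<\epsilon^\star(\kappa,d_n)$. Then there are $\nu>0$, a continuous function $V$ on $[0,\pi/2]$ with $\Re V\ge0$, and admissible $W_n$ such that
\[
\Pi_n[V,W_n](s,w)\ge\nu(|s|^2+|w|^2)
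\]
for all $n$, all frequencies, and all $s,w\in\mathbb C$.
\end{lemma}
\begin{proof}
Fix $n$. Let $\tau=2/\epsilon_n-1>T_{d_n}$, $R=\cos x+j\tau\sin x$, and $m=(2\sin x)^{1+\gamma}$. By \eqref{eq:lag}, $H_n=e^{-jx}/R$. Take $B$ from Lemma~\ref{lem:phase} with $d=d_n$, and set
\[
a=1-\epsilon_n=\frac{\tau-1}{\tau+1},\qquad b=\frac{B-1}{B+1}<a .
\]
Let $W_n^0=\epsilon_nG$, with $G$ as in Lemma~\ref{lem:family}. On the unit circle,
\begin{gather*}
\epsilon_n\frac{z-1}{z-a}=\frac{2j\sin x}{R},\qquad 1-z=2\sin x\,e^{j(x-\pi/2)},\\
\arg(1-b/z)=-\arg(1-bz)=\eta-x .
\end{gather*}
Hence $W_n^0=me^{j\psi}/R$. Let $V^0=me^{j\theta}$, which does not depend on $n$.

For $x>0$ we have $\Re V^0>0$. The form $\Pi_n[V^0,W_n^0]$ is then positive definite if
\begin{equation}\label{eq:disc}
\kappa\,|V^0H_n-W_n^0\overline{\tilde h_n}|^2<4\,\Re V^0\,\Re W_n^0 .
\end{equation}
Put $\alpha_i=(\psi-\theta+(2i+1)x)/2\ge0$. The triangle inequality gives
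\begin{align*}
|V^0H_n-W_n^0\overline{\tilde h_n}|
&\le\frac{2m}{|R|}\sum_ih_{n,i}|\sin\alpha_i|\\
&\le\frac{2m}{|R|}\sin\big(\min\{\alpha_{d_n},\tfrac\pi2\}\big).
\end{align*}
The second step is Jensen's inequality for $p\mapsto\sin(\min\{p,\pi/2\})$, which is concave and nondecreasing on $[0,\infty)$ and dominates $|\sin p|$ there. On the other hand,
\[
\Re V^0\,\Re W_n^0=\frac{m^2\cos\theta}{|R|^2}\big(\cos\psi\cos x+\tau\sin\psi\sin x\big).
\]
Since $\tau>T_{d_n}$, inequality \eqref{eq:phase} implies \eqref{eq:disc} for all $x\in(0,\pi/2]$.

At $x=0$ the form $\Pi_n[V^0,W_n^0]$ vanishes, while $\Pi_n[1,1]=|s|^2+\kappa|w|^2$. By continuity, there is $x'>0$ such that all the forms $\Pi_n[1,1]$ are uniformly positive definite on $[0,x']$. By compactness, all the forms $\Pi_n[V^0,W_n^0]$ are uniformly positive definite on $[x',\pi/2]$. Since \eqref{eq:Pi} is additive in $(V,W)$, the choice $V=V^0+\mu$, $W_n=W_n^0+\mu$ works for small $\mu>0$.
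\end{proof}

\section{Global Stability of the Local Control Scheme}\label{sec:stab}

We can now state the main result.

\begin{proposition}\longthmtitle{Global exponential stability under individual stepsize bounds}\label{prop:main}
Let the functions $\phi_n$ satisfy C1)--C3), and let $\kappa\ge\|\bS\|$. Suppose that for each $n\in\mcC$ the mean age of the window is at most an integer $d_n\ge0$, and
\begin{equation}\label{eq:cond}
0<\epsilon_n<\epsilon^\star(\kappa,d_n).
\end{equation}
Then \eqref{eq:grid}--\eqref{eq:rule} has a unique equilibrium $(\bq^\sharp,\bv^\sharp)$, and $q_n^\sharp=\phi_n(v_n^\sharp)$ for all $n$. Every trajectory satisfies $q_n(t)\in\mcB_n$ and
\begin{equation}\label{eq:exp}
E(t)\le A\,(1-1/A)^t\,E(0),\qquad t\ge0,
\end{equation}
where
\[
E(t)=\sum_{i=0}^D\big\|\bM^{-1/2}(\bq(t-i)-\bq^\sharp)\big\|^2 .
\]
The constant $A>1$ depends only on $\kappa$, $D$, the stepsizes, the windows and the $d_n$. It does not otherwise depend on the network, the loads, or the curves.
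\end{proposition}
\begin{proof}
If $\kappa\le1$, continuity of $\epsilon^\star$ lets us replace $\kappa$ by a number slightly above one while keeping \eqref{eq:cond}. So assume $\kappa>1$. Each update is a convex combination of points of $\mcB_n$, so trajectories are feasible and bounded. Brouwer's theorem, applied to the map $\bq\mapsto(\phi_n(v_n))_{n\in\mcC}$ on $\prod_n\mcB_n$, gives an equilibrium. We prove \eqref{eq:exp} for an arbitrary equilibrium, which also proves uniqueness.

Set $\br=\bM^{-1/2}(\bq-\bq^\sharp)$ and
\[
f_n(p)=-M_n^{-1/2}\big(\phi_n(v_n^\sharp+M_n^{-1/2}p)-q_n^\sharp\big).
\]
Each $f_n$ satisfies the hypotheses of Lemma~\ref{lem:zf}. For any sequence $\br$, define $\bs$, $\bw$ and a residual $\be$ by
\begin{gather*}
\bs=\bS\br,\qquad w_n(t)=f_n\Big(\sum_ih_{n,i}s_n(t-i)\Big),\\
r_n(t+1)=(1-\epsilon_n)r_n(t)+\epsilon_n\big(e_n(t)-w_n(t)\big).
\end{gather*}
Rule \eqref{eq:rule} says that $\be(t)=\mathbf 0$ for $t\ge0$.

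\emph{Step 1: an estimate for finitely supported sequences.}
Let $\br$ be any finitely supported sequence on $\mathbb Z$. Then $\bs,\bw,\be$ are finitely supported, and $\tilde r_n=H_n(\tilde e_n-\tilde w_n)$ with $|H_n|\le1$. Take $V$, $W_n$ and $\nu$ from Lemma~\ref{lem:joint}.

Since $\bS$ is symmetric with spectrum in $[0,\kappa]$, the number $\tilde\bs^*\tilde\br$ is real and $\|\tilde\bs\|^2\le\kappa\,\tilde\bs^*\tilde\br$. Therefore
\[
\Re\{V(\|\tilde\bs\|^2-\kappa\,\tilde\bs^*\tilde\br)\}\le0 .
\]
Substituting for $\tilde\br$ gives
\begin{multline*}
\sum_n\Big(\Re V\,|\tilde s_n|^2+\kappa\,\Re\{VH_n\tilde w_n\overline{\tilde s_n}\}\Big)\\
\le\kappa\,|V|\,\|\tilde\bs\|\,\|\tilde\be\| .
\end{multline*}
Integrate over $x$. By Lemma~\ref{lem:zf} with $\tilde y=\tilde h_n\tilde s_n$, the integral of the left side is at least that of $\sum_n\Pi_n[V,W_n](\tilde s_n,\tilde w_n)$. Hence
\[
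\nu\big(\|\bs\|_2^2+\|\bw\|_2^2\big)\le\kappa\max|V|\,\|\bs\|_2\|\be\|_2 .
\]
It follows that $\|\bw\|_2\le(\kappa\max|V|/\nu)\|\be\|_2$, and so
\begin{equation}\label{eq:gain}
\|\br\|_2\le\|\be\|_2+\|\bw\|_2\le\Big(1+\frac{\kappa\max|V|}{\nu}\Big)\|\be\|_2 .
\end{equation}

\emph{Step 2: truncation.}
Now let $\br$ be a trajectory and $0\le t_0<t_1$. Apply \eqref{eq:gain} to the sequence that equals $\br$ on $[t_0-D,t_1]$ and is zero elsewhere. Its residual vanishes except when $t_0-D-1\le t<t_0$ or $t_1\le t\le t_1+D$. In the first range the residual involves only $\br(t_0-D),\dots,\br(t_0)$. In the second it involves only $\br(t_1-D),\dots,\br(t_1)$.

Since $|f_n(p)|\le|p|$ and $\|\bS\|\le\kappa$, the squared $\ell^2$ norm of the residual is at most a constant times $E(t_0)+E(t_1)$. Thus, for some $A>1$ with the stated dependence,
\[
\sum_{t=t_0}^{t_1}E(t)\le A\big(E(t_0)+E(t_1)\big).
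\]
Because $E$ is bounded, this shows that $E$ is summable, and so $E(t_1)\to0$ as $t_1\to\infty$. Consequently the tail $J(t)=\sum_{t'\ge t}E(t')$ satisfies $J(t)\le AE(t)$, and
\[
J(t+1)=J(t)-E(t)\le(1-1/A)J(t).
\]
Since $E(t)\le J(t)$ and $J(0)\le AE(0)$, we obtain \eqref{eq:exp}.
\end{proof}

The next result shows that \eqref{eq:cond} cannot be relaxed.

\begin{proposition}\longthmtitle{Exactness of the threshold}\label{prop:sharp}
Fix $\kappa>1$, an integer $d\ge0$, and $\epsilon\in[\epsilon^\star(\kappa,d),1)$.
\begin{enumerate}
\item[(i)] Take any $\bX$, $\bM$ and $\hat\bv$ with $\|\bS\|=\kappa$. If all DERs use the pure delay $d$ and the stepsize $\epsilon$, then there are smooth functions satisfying C1)--C3) for which some trajectory does not converge.
\item[(ii)] If just one DER uses the pure delay $d$ and the stepsize $\epsilon$, the same conclusion holds on some radial network with loop gain $\kappa$, whatever the windows and stepsizes of the other DERs.
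\end{enumerate}
\end{proposition}
\begin{proof}
By continuity, there is $\kappa'\in(1,\kappa]$ with $\epsilon^\star(\kappa',d)=\epsilon$. Let $x_d$ correspond to $\kappa'$. By \eqref{eq:char}, the nonconvergent sequence $\rho(t)=\cos(2x_dt)$ solves
\[
\rho(t+1)=(1-\epsilon)\rho(t)-\epsilon\kappa'\rho(t-d).
\]
Choose each $q_n^\sharp$ in the interior of $\mcB_n$, and let $\bv^\sharp=\bX\bq^\sharp+\hat\bv$. Choose smooth $\phi_n$ satisfying C1)--C3) and equal to $q_n^\sharp-(\kappa'/\kappa)M_n(v-v_n^\sharp)$ near $v_n^\sharp$. If $\boldsymbol\xi\ne\mathbf 0$ is small and $\bS\boldsymbol\xi=\kappa\boldsymbol\xi$, then $\bq(t)=\bq^\sharp+\rho(t)\bM^{1/2}\boldsymbol\xi$ is a trajectory. This proves (i).

For (ii), connect each DER to the substation by its own line, so that $\bX=\kappa\bM^{-1}$, and apply (i) to the chosen DER alone.
\end{proof}

\begin{remark}\longthmtitle{Comparison with earlier stepsize conditions}
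Take $D=0$ and $\kappa=\|\bX\|M$. Then \eqref{eq:cond} reads
\[
\epsilon_n<\min\{1,2/(1+\|\bX\|M)\}.
\]
The inequality must be strict when $\|\bS\|=\kappa>1$, by Proposition~\ref{prop:sharp}. Thus the loss of range that accompanies global stability in \cite{YCSC} is unnecessary.

For example, let $\|\bX\|M=10$. The global conditions of \cite{YCSC} and \cite{YFSC} allow common stepsizes up to about $0.017$ and $0.020$, without delays. Proposition~\ref{prop:main} allows DERs with mean ages $0$, $1$ and $2$ to share one network, with stepsizes up to about $0.182$, $0.100$ and $0.064$, respectively. \hfill$\bullet$
\end{remark}

\begin{remark}\longthmtitle{Information needed by each DER}
Besides its own window, a DER needs only the number $\kappa$. The length of the window matters in \eqref{eq:cond} only through the mean age. For instance, a moving average of the latest $2d+1$ samples may use any stepsize below $\epsilon^\star(\kappa,d)$. Devices can be added or retuned without changing the others, as long as the loop gain stays at most $\kappa$. \hfill$\bullet$
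\end{remark}

\section{Conclusions}\label{sec:conc}

For linearized grids with constant loads and fixed measurement windows, we have found the exact worst-case stepsize bound of each DER in incremental local Volt/Var control, given the loop gain and an integer bound on the mean age of its measurements. Nonlinear monotone curves, coupling through the grid, and differences among devices do not lower this bound below that of a single linear loop. The analysis does not cover time-varying delays, the nonlinear AC equations, or nonsymmetric multiphase models, and these are natural next questions.

\appendix

Throughout, $\kappa>1$ and $c=1/\kappa$. We first collect properties of the phase \eqref{eq:theta}.

\begin{lemma}\longthmtitle{Properties of the grid phase}\label{lem:theta}
The following hold:
\begin{enumerate}
\item[(a)] $\theta'\le0$ on $(0,\pi/2)$. Moreover, $-\theta'<1$ on $(0,\pi/3]$ and $-\theta'<1/5$ on $(0,\pi/6]$.
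\item[(b)] $(1+c)/2\le\gamma\le\sqrt{(1+c)/2}$.
\item[(c)] $(1-\gamma)(\pi/2-x)\le\theta(x)\le\pi/2-x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) From $\cos\beta=c\cos x$ and $\beta\ge x$ we get $c^2\sec^2\beta=\sec^2x$ and
\[
0<\beta'=\frac{c\sin x}{\sin\beta}=\frac{\tan x}{\tan\beta}\le c .
\]
With $L=(\pi-\beta)/x$, it follows that
\[
P=(c^2/\beta'+L)\tan x,\quad
P'=(\beta'+L)\Big(\sec^2x-\frac{\tan x}x\Big).
\]
Since $\beta'\le c^2/\beta'$,
\begin{equation}\label{eq:logP}
0\le\frac{P'}P\le\frac2{\sin2x}-\frac1x=\Big(\ln\frac{\tan x}x\Big)' .
\end{equation}
Hence
\[
0\le-\theta'=\sin\theta\cos\theta\,\frac{P'}P\le\frac1{\sin2x}-\frac1{2x}.
\]
The last function is increasing. Its value at $\pi/3$ is $2/\sqrt3-3/(2\pi)<1$, and its value at $\pi/6$ is $2/\sqrt3-3/\pi=0.1997\ldots<1/5$.

(b) We have $P(0)=\pi/2+\arcsin c+c\sqrt{1-c^2}$. As a function of $c\in[0,1]$, this has derivative $2\sqrt{1-c^2}$, is concave, and goes from $\pi/2$ to $\pi$. Thus $\frac\pi2(1+c)\le P(0)\le2(1+c)$, and
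\[
(1-c)\arctan\tfrac12\le\theta_0\le\tfrac2\pi(1-c)\le\tfrac\pi4(1-c).
\]
The upper bound gives $\gamma\ge(1+c)/2$. Since $\arctan\frac12>0.463>\frac\pi2(1-2^{-1/2})$, the lower bound gives $\gamma\le c+(1-c)2^{-1/2}$. By concavity of the square root, this is at most $\sqrt{(1+c)/2}$.

(c) Since $\pi-\beta\ge x$, we have $P\ge\tan x$, which gives the upper bound. By \eqref{eq:logP}, $P(x)\le P(0)\tan x/x$. With $\lambda=1-2x/\pi\le\cos x\le x\cot x$, we obtain
\[
\tan\theta\ge\lambda\tan\theta_0\ge\tan(\lambda\theta_0).
\]
Finally, $\lambda\theta_0=(1-\gamma)(\pi/2-x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
For every $B\ge1$, we have $\psi\ge\theta_0\ge\theta$ and
\[
\pi/2-\psi=\gamma(\pi/2-\eta).
\]
By continuity, it is enough to prove \eqref{eq:phase} for $0<x<\pi/2$.

\emph{The case $d=0$.} Here $T_0=\kappa$. Take $B=1$ and write $\xi=\pi/2-x$. Then $\psi=\pi/2-\gamma\xi$ and $K\ge\kappa\cos(\gamma\xi)\cos\xi$. Also $\alpha=\pi/2-\mu(\theta)\in(0,\pi/2)$, where $\mu(p)=((1+\gamma)\xi+p)/2$.

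By Lemma~\ref{lem:theta}(c), $(1-\gamma)\xi\le\theta\le\xi$. For $p\in[(1-\gamma)\xi,\theta]$, we have $p\le\mu(p)<\pi/2$. So the logarithmic derivative of $\cos^2\mu(p)/\cos p$, which is $\tan p-\tan\mu(p)$, is nonpositive there. Therefore
\[
\frac{\sin^2\alpha}{\cos\theta}\le\frac{\cos^2\xi}{\cos((1-\gamma)\xi)}\le\cos\xi\cos(\gamma\xi)\le\frac K\kappa .
\]

For the rest of the proof, let $d\ge1$, $\ell=2d+1\ge3$ and $T=T_d$. A subscript $*$ denotes a value at $x_*=x_d\in(0,\pi/2)$, and $t=\tan x_*$.

\emph{Step 1: the choice of $B$.}
By \eqref{eq:xd} and \eqref{eq:polar},
\[
\pi-\beta_*=\ell x_*,\quad \tan\beta_*=Tt,\quad \kappa^2(1+t^2)=1+T^2t^2 .
\]
Hence $P_*=(c^2T+\ell)t$ and
\begin{equation}\label{eq:thstar}
\tan\theta_*=\frac{\kappa^2-1}{t(T+\ell\kappa^2)}=\frac{(T^2-1)t}{(1+t^2)(T+\ell\kappa^2)} .
\end{equation}
We will choose $B$ so that $\psi$ takes the value $\psi_*:=\beta_*-\theta_*$ at $x_*$. The subtraction formula for the tangent gives
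\[
\tan\psi_*=Qt,\qquad Q=\frac{1+\ell T}{T+\ell}\in(1,T),
\]
so $\psi_*\in(0,\pi/2)$. From \eqref{eq:polar} and $\beta_*+x_*=\pi-2dx_*$,
\[
\frac{T+1}\kappa=\frac{\sin\beta_*}{\sin x_*}+\frac{\cos\beta_*}{\cos x_*}=\frac{2\sin(2dx_*)}{\sin2x_*}\le2d .
\]
Equivalently, $T+\ell\le(\ell-1)(\kappa+1)$. Since
\[
Q-1=\frac{(\ell-1)(T-1)}{T+\ell},\qquad \ell-Q=\frac{\ell^2-1}{T+\ell},
\]
we conclude that
\begin{equation}\label{eq:Q}
\frac{1+cT}{1+c}\le Q<\frac{\ell}{1+c}.
\end{equation}

Now
\[
\tan\frac{\beta_*+x_*}2=\frac{\sin\beta_*+\sin x_*}{\cos\beta_*+\cos x_*}=\frac{1+cT}{1+c}\,t ,
\]
so $\psi_*\ge(\beta_*+x_*)/2$. Concavity of the sine gives $\pi/2-\beta_*\le c(\pi/2-x_*)$. With Lemma~\ref{lem:theta}(b), we get
\[
\pi/2-\psi_*\le\tfrac{1+c}2(\pi/2-x_*)\le\gamma(\pi/2-x_*).
\]
Thus there is $\eta_*\in[x_*,\pi/2)$ with $\pi/2-\psi_*=\gamma(\pi/2-\eta_*)$. Set $B=\tan\eta_*/t\ge1$, so that $\psi(x_*)=\psi_*$.

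Convexity of the tangent gives $\cot\psi_*\le\gamma\cot\eta_*$, that is, $B\le\gamma Q<T$. Since $1/B\le\eta'\le B$, we have $1/Q\le\psi'\le\gamma^2Q$. By \eqref{eq:Q} and Lemma~\ref{lem:theta}(b),
\begin{equation}\label{eq:dpsi}
1/\ell<\psi'<\ell/2 .
\end{equation}

\emph{Step 2: the range $\alpha\le\pi/2$.}
We have $\alpha(0)=0$, $\alpha'>(\ell+1/\ell)/2$, and $\alpha_*=\pi/2-\theta_*$. So $\alpha$ reaches $\pi/2$ at a unique point $\bar x$, and $x_*<\bar x<\pi/\ell\le\pi/3$. Define
\[
\Lambda=\ln\frac{K\cos\theta}{\kappa\sin^2\alpha}.
\]
By \eqref{eq:polar}, $K_*=\kappa\cos(\beta_*-\psi_*)=\kappa\cos\theta_*$, so $\Lambda_*=0$. We show that $x_*$ minimizes $\Lambda$ on $(0,\bar x]$.

Introduce the angles
\[
\chi=\arctan(T\tan x)-\psi,\qquad u=x+\arctan\frac{\cot\psi}{T}.
\]
They satisfy $|\chi|<\pi/2$, $x<u<\pi$ and $u'\le1$. The partial derivatives of $\ln K$ with respect to $\psi$ and to $x$ are, respectively,
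\begin{equation}\label{eq:partials}
\begin{aligned}
\tan\chi&=\frac{T\tan x-\tan\psi}{1+T\tan x\tan\psi},\\
\cot u&=\frac{T\tan\psi-\tan x}{1+T\tan x\tan\psi}.
\end{aligned}
\end{equation}
With $F=\cot u-\ell\cot\alpha$, it follows that
\begin{equation}\label{eq:dLambda}
\Lambda'=(-\theta')(\tan\theta-\cot\alpha)+\psi'(\tan\chi-\cot\alpha)+F .
\end{equation}
We claim that, on $(0,\bar x)$, each of $\tan\theta-\cot\alpha$, $\tan\chi-\cot\alpha$ and $F$ has the sign of $x-x_*$.

The first has the sign of $\theta+\alpha-\pi/2$. This quantity vanishes at $x_*$, and its derivative $(\theta'+\psi'+\ell)/2$ is positive by Lemma~\ref{lem:theta}(a).

The second has the sign of $\chi+\alpha-\pi/2$. This vanishes at $x_*$ because $\chi_*=\theta_*$. Its derivative is at least $(\ell-\psi'-\theta')/2$, which is positive by \eqref{eq:dpsi}.

For $F$, equations \eqref{eq:partials} and \eqref{eq:thstar} give
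\[
\cot u_*=\frac{(TQ-1)t}{1+TQt^2}=\frac{\ell(T^2-1)t}{(1+t^2)(T+\ell\kappa^2)}=\ell\tan\theta_* ,
\]
so $F_*=0$. It remains to show that $F$ has no other zero and increases through this one.

If $\alpha\le\pi/4$, then $x\le\pi/(2\ell)\le\pi/6$. By \eqref{eq:dpsi} and Lemma~\ref{lem:theta}(a),
\[
2\alpha\le\Big(\frac\ell2+\frac15+\ell\Big)x\le\frac{47}{30}\,\ell x<\frac\pi2\,\ell x .
\]
Hence $\tan\alpha\le4\alpha/\pi<\ell x$, and $\ell\cot\alpha>1/x>\cot u$. So $F<0$ at such points.

At a zero of $F$ with $\pi/4<\alpha<\pi/2$, we have $\cot u=\ell\cot\alpha$, and
\begin{align*}
F'&=\ell\alpha'(1+\cot^2\alpha)-u'(1+\ell^2\cot^2\alpha)\\
&>\tfrac12(\ell^2-1)(1-\cot^2\alpha)>0 .
\end{align*}
Thus $F$ crosses upward at each of its zeros in $(0,\bar x)$, so it has only one. This proves the claim. Since $-\theta'\ge0$ and $\psi'>0$, equation \eqref{eq:dLambda} shows that $\Lambda\ge\Lambda_*=0$ on $(0,\bar x]$.

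\emph{Step 3: the range $\alpha\ge\pi/2$.}
Step 2 gives $K\cos\theta\ge\kappa$ at $\bar x$, and $\cos\theta$ is nondecreasing. It therefore suffices to show that $K$ is nondecreasing on $[x_*,\pi/2)$.

With $\xi=\pi/2-\eta$,
\[
\frac{\tan\psi}{\tan x}=B\,\frac{\tan\xi}{\tan(\gamma\xi)} .
\]
The right side is at least one. It is nondecreasing in $\xi$, because $\sin(2\gamma\xi)\ge\gamma\sin2\xi$, and hence nonincreasing in $x$. So $1\le\tan\psi/\tan x\le Q<T$ for $x\ge x_*$. Both expressions in \eqref{eq:partials} are then nonnegative, and
\[
K'/K=\psi'\tan\chi+\cot u\ge0 .
\]
This completes the proof of \eqref{eq:phase}.
\end{proof}

\end{document}
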